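# Differential Privacy for Markov Chain State Trajectories via Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

A state trajectory of a Markov chain can expose the behavior of the user who produced it. Benvenuti and Hale (2026) proposed a mechanism that privatizes such trajectories online, and their main theorem states that it is $\epsilon$-differentially private. We give a short, self-contained proof of this theorem. It rests on one observation: discarding the members of a set independently at a common rate, and then choosing a survivor uniformly, makes no member more likely to be chosen. The original proof analyzes a different mechanism and transfers the guarantee by stochastic dominance, which does not preserve privacy. Existing results can repair that step through an inclusion–exclusion formula or an equivalence with continuous noise. Our proof needs neither. We also show that the constant in the theorem cannot be lowered.

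## 1 Introduction

Markov chains describe how drivers move between roads, how borrowers move between credit ratings, and how readers move between web pages. In each case a trajectory is a record of one user, and releasing it unchanged can harm that user.

Benvenuti and Hale (2026) therefore release a randomized trajectory, one state at a time. Their mechanism lists the feasible next states in random order, tosses a biased coin for each, and releases the first state whose coin shows heads. This is the permute-and-flip rule of McKenna and Sheldon (2020), with biases set by shortest-path distances. Their Theorem 1 states that the entire released trajectory is $\epsilon$-differentially private. That theorem is our subject. Their separate bounds on error and entropy are not treated here.

The original proof (their Appendix E.3) establishes privacy for a variant based on the exponential mechanism. It then appeals to the stochastic dominance of permute-and-flip over that variant. Dominance compares errors on a single input, while privacy compares output probabilities on two inputs, so this step leaves a gap.

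In contrast, we work with the mechanism's own coins. Given two inputs, we scale down the biases of the second by a common factor until they all lie below those of the first. The two runs are then easy to compare, and a symmetry argument undoes the scaling.

This paper contributes the following:

- We prove the privacy theorem in full from one elementary lemma, without using any earlier privacy result (Lemma 1, Theorem 1). The whole proof is in Appendices A.1 and A.2.
- We give a two-state example showing that the constant is optimal and that privacy does not pass from the exponential variant to permute-and-flip (Proposition 1).

### 1.1 Related work

We know of two ways to complete the original proof from the literature. The first uses Theorem 1 of McKenna and Sheldon (2020), as Benvenuti, Rao, and Hale (2026) do for an offline mechanism. The proof of that result shows that permute-and-flip is symmetric, shift-invariant, and monotone, reduces privacy to a change in one score, and then analyzes an inclusion–exclusion formula for the output probabilities. We keep only its starting point, the product formula (4) below, which is Lemma 1 of their supplement.

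The second way is the shortest one we know, and it has two stages. First, permute-and-flip is identified with report-noisy-max under exponential noise. Ding et al. (2021, Theorem 5) do this with two intermediate algorithms and memorylessness, and Shekelyan and Loukides (2022, Theorem A.5) do it with uniform random variables. Second, report-noisy-max is proved private by shifting the noise (Dwork and Roth, 2014; Barthe et al., 2016; Shekelyan and Loukides, 2022). We differ by replacing both stages with Lemma 1 and the single line (5). There is no equivalence of mechanisms to establish and no noise distribution to analyze, and every probability space is finite.

Several ingredients are borrowed. The view of permute-and-flip as a uniform choice among the heads appears in Ding et al. (2021, Lemma 2). Applying the triangle inequality at each time and multiplying over time is the approach of Benvenuti and Hale (2026). Independent thinning is a standard probabilistic device, and Cohen et al. (2023) discard candidates at random in a different private selection algorithm. Our one-step bound is the "range" form of the permute-and-flip guarantee, which McKenna and Sheldon (2020, Section 7) and Ding et al. (2021, Section 4) point out, following Dong et al. (2020). Our contribution is its proof by thinning, which we have not seen elsewhere.

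### 1.2 Notation

Logarithms are natural, and $|H|$ is the size of a finite set $H$. For vectors $a$ and $b$, the inequality $a\le b$ is coordinatewise.

## 2 Background and Problem Statements

We recall the setting of Benvenuti and Hale (2026) and then pose two problems.

### 2.1 Markov Chains

Let $M=(\mathcal S,P,p_0)$ be a publicly known Markov chain with finite state space $\mathcal S$, transition matrix $P$, and initial distribution $p_0$. The successors of a state $i$ form the set $N(i)=\{j:P_{ij}>0\}$.

**Assumption 1.** The chain $M$ is irreducible.

This holds in particular for the ergodic chains of the original theorem. Give each transition $i\to j$ with $j\in N(i)$ the weight $-\log P_{ij}\ge 0$, and let $G(i,j)$ be the least total weight of a walk from $i$ to $j$, with $G(i,i)=0$. Assumption 1 makes $G$ finite, and concatenating walks gives

$$G(i,k)\le G(i,j)+G(j,k).\tag{1}$$

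### 2.2 Differential Privacy

**Definition 1** (Trajectory Adjacency; Benvenuti and Hale, 2026). Let $\rho>0$. We call $w=s_0\cdots s_n$ and $v=\tilde s_0\cdots\tilde s_n$ in $\mathcal S^{n+1}$ *adjacent* when

$$\sum_{t=0}^n\max\{G(s_t,\tilde s_t),\,G(\tilde s_t,s_t)\}\le\rho .$$

**Definition 2** (Differential Privacy; Dwork and Roth, 2014). Let $\epsilon\ge0$. A randomized map $\mathcal M$ from $\mathcal S^{n+1}$ to itself is *$\epsilon$-differentially private* when $\mathbb P(\mathcal M(w)\in L)\le e^{\epsilon}\,\mathbb P(\mathcal M(v)\in L)$ for every adjacent pair $w,v$ and every $L\subseteq\mathcal S^{n+1}$.

### 2.3 Problem Statements

**Problem 1.** Prove, directly from its coin tosses, that the mechanism of Benvenuti and Hale (2026) is $\epsilon$-differentially private.

**Problem 2.** Decide whether the constant in this guarantee can be lowered, and whether the mechanism is always as private as its exponential variant.

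Section 3 solves Problem 1, and Section 4 solves Problem 2.

## 3 Privacy via Thinning

### 3.1 The Mechanism

We state the selection rule for arbitrary biases, so it may return nothing. Tossing all coins in advance, rather than one at a time, does not change its output distribution.

> **Algorithm 1** (Permute-and-Flip).
>
> **Inputs:** a finite non-empty set $N$ and biases $a\in(0,1]^N$.
>
> 1. Put $N$ in a uniformly random order.
> 2. Independently for each $j\in N$, toss a coin that shows heads with probability $a_j$.
> 3. Return the first element whose coin shows heads, if there is one.

Let $f_r(a)$ be the probability that Algorithm 1 returns $r\in N$.

**Mechanism 1** (Benvenuti and Hale, 2026). Let $\rho>0$, $\epsilon\ge0$, and $\lambda=\epsilon/(2\rho)$. On input $s_0\cdots s_n$, the mechanism $\mathcal M_1$ draws $s_0'\sim p_0$ independently of the input. For $t=1,\dots,n$, it obtains $s_t'$ by running Algorithm 1, with fresh randomness, on $N=N(s_{t-1}')$ with biases

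$$a_j=\exp\Big(\lambda\Big[\min_{i\in N}G(i,s_t)-G(j,s_t)\Big]\Big).\tag{2}$$

Its output is $s_0'\cdots s_n'$.

The largest bias in (2) equals $1$, so every step returns a state.

### 3.2 Privacy Analysis

Changing the sensitive state can raise some biases and lower others. It can also make a coin certain to show heads, which blocks every later candidate. Two runs therefore cannot be compared one order at a time. The next lemma resolves this difficulty, and it is the only place where the uniformity of the order is needed.

**Lemma 1** (Thinning). *For all $b\in(0,1]^N$, $c\in(0,1]$, and $r\in N$, we have $f_r(cb)\le f_r(b)$.*

In words, scaling all biases by a common factor helps no candidate. Scaling amounts to discarding heads at random, and each original head still has an equal share of a total probability that is at most $1$.

**Theorem 1** (Solution to Problem 1). *Let $M$ satisfy Assumption 1, and let $n\ge 0$, $\rho>0$, and $\epsilon\ge0$. For all $w=s_0\cdots s_n$ and $v=\tilde s_0\cdots\tilde s_n$ in $\mathcal S^{n+1}$ and all $L\subseteq\mathcal S^{n+1}$,*

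$$\mathbb P(\mathcal M_1(w)\in L)\le\exp\Big(\frac{\epsilon}{2\rho}\sum_{t=1}^n\big[G(s_t,\tilde s_t)+G(\tilde s_t,s_t)\big]\Big)\,\mathbb P(\mathcal M_1(v)\in L).\tag{3}$$

*In particular, Mechanism 1 is $\epsilon$-differentially private under the adjacency relation of Definition 1.*

The last sentence is Theorem 1 of Benvenuti and Hale (2026). Inequality (3) shows that it remains true if the maximum of the two directed distances in Definition 1 is replaced by their mean.

## 4 Tightness and the Exponential Variant

This section solves Problem 2 and plays no part in the proof of Theorem 1. The *exponential variant* is Mechanism 1 with Algorithm 1 replaced by a draw of $j\in N$ with probability proportional to $a_j$. It is Mechanism 4 of Benvenuti and Hale (2026), the one that their proof analyzes.

**Proposition 1** (Solution to Problem 2). *Let $\mathcal S=\{0,1\}$, with all initial and transition probabilities equal to $1/2$. Let $\epsilon>0$, $n\ge1$, and $\rho=n\log2$. Then the exponential variant is $(\epsilon/2)$-differentially private, while Mechanism 1 is not $\epsilon'$-differentially private for any $\epsilon'$ smaller than*

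$$\epsilon_n=n\log\big(2e^{\epsilon/(2n)}-1\big).$$

*Moreover, $\epsilon_n>\epsilon/2$ for every $n$, and $\epsilon_n\to\epsilon$ as $n\to\infty$.*

Thus the guarantee $\epsilon$ in Theorem 1 cannot be replaced by $\kappa\epsilon$ for any fixed $\kappa<1$. The example also shows that a guarantee for the exponential variant need not hold for Mechanism 1.

## 5 Conclusion

The privacy of the online mechanism of Benvenuti and Hale follows from a symmetry among its coins and the triangle inequality. The argument needs only irreducibility of the chain, and it gives the optimal constant.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Run Algorithm 1 with biases $b$, and let $H$ be the set of heads. Keep each member of $H$ independently with probability $c$, and call the resulting set $H'$. Then $H'$ is independent of the order and is distributed as the set of heads under biases $cb$. Hence $f_r(b)$ and $f_r(cb)$ are the probabilities that $r$ is the first element of $H$ and of $H'$, respectively.

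Condition on $H$. If $r\notin H$, neither event occurs. If $r\in H$, then $r$ is first in $H$ with probability $1/|H|$. The events "$j$ is first in $H'$", for $j\in H$, are disjoint. They are also equally likely, because the order and the thinning treat all members of $H$ alike. So $r$ is first in $H'$ with probability at most $1/|H|$. Averaging over $H$ proves the lemma. $\square$

### A.2 Proof of Theorem 1

Fix an output $z_0\cdots z_n$ with $z_t\in N(z_{t-1})$ for all $t\ge 1$. Any other output has probability zero under both inputs.

Fix $t\ge1$ and write $x=s_t$, $y=\tilde s_t$, and $r=z_t$. Let $a$ and $b$ be the biases (2) on $N(z_{t-1})$ for the sensitive states $x$ and $y$. Choose $k$ to minimize $a_k/b_k$, and set $c=a_k/b_k>0$. Then $cb\le a$, and $c\le1$ because some coordinate of $b$ equals $1$.

Algorithm 1 returns $r$ exactly when the coin of $r$ shows heads and all earlier coins show tails. So for any biases $q$,

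$$\frac{f_r(q)}{q_r}=\mathbb E\Big[\prod_{j\text{ before }r}(1-q_j)\Big],\tag{4}$$

where the expectation is over the order. Lowering the biases can only increase the right-hand side. This fact and Lemma 1 give

$$\frac{f_r(a)}{a_r}\le\frac{f_r(cb)}{c\,b_r}\le\frac{f_r(b)}{c\,b_r}.\tag{5}$$

The minima in (2) cancel in $a_r/a_k$ and in $b_k/b_r$, so (1) yields

$$\frac{a_r}{c\,b_r}=\frac{a_r\,b_k}{a_k\,b_r}=e^{\lambda[G(r,y)-G(r,x)]}\,e^{\lambda[G(k,x)-G(k,y)]}\le e^{\lambda[G(x,y)+G(y,x)]}.$$

Therefore $f_r(a)\le e^{\lambda[G(x,y)+G(y,x)]}f_r(b)$.

Under either input, the probability of $z_0\cdots z_n$ is $p_0(z_0)$ times the product of its one-step probabilities. Multiplying the last inequality over $t$ and summing over the outputs in $L$ gives (3). For adjacent $w$ and $v$, the sum in (3) is at most $2\rho$, so the factor is at most $e^\epsilon$. $\square$

### A.3 Proof of Proposition 1

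Here $G(0,1)=G(1,0)=\log2$. At each time $t\ge1$, the sensitive state has bias $1$ and the other state has bias $\theta=e^{-\epsilon/(2n)}$. The exponential variant releases the other state with probability $\theta/(1+\theta)$. Mechanism 1 releases it with probability $\theta/2$, since it must come first and show heads. These two-candidate probabilities also appear in Zhao et al. (2024, Example 3.2).

For the exponential variant, changing the input changes each one-step probability by a factor of at most $1/\theta$. The total factor is at most $\theta^{-n}=e^{\epsilon/2}$.

For Mechanism 1, take $w=00\cdots0$ and $v=01\cdots1$, which are adjacent. The probabilities of the output $00\cdots0$ under $w$ and under $v$ have ratio

$$\Big(\frac{1-\theta/2}{\theta/2}\Big)^n=\big(2e^{\epsilon/(2n)}-1\big)^n=e^{\epsilon_n}.$$

Finally, put $u=\epsilon/(2n)$. The inequality $2e^u-1>e^u$ gives $\epsilon_n>\epsilon/2$, and the expansion $\log(2e^u-1)=2u+O(u^2)$ as $u\to0$ gives $\epsilon_n\to\epsilon$. $\square$
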